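# Online Inventory Control with Lost Sales, Lead Times and Adversarial Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online inventory control when orders take $L$ periods to arrive, unmet demand is lost, and only sales are observed. A decision in this system can affect all later costs. The known $\sqrt T$ regret bounds require i.i.d. demand and carry a factor of at least $L$. We determine the minimax regret for adversarial demand, up to a universal constant. Let $h$ be the holding cost, $p$ the lost-sales penalty, $U$ the largest stock level, and $\tau$ a bound on the expected time in which $U$ units are demanded. Against base-stock policies that change level at most $K-1$ times, the rate is

$$\Theta\Big(U\sqrt{K\gamma hpT}\Big),\qquad \gamma=1+\frac{h\tau}{p+h(L+1)},$$

for $\tau\ge4(L+1)$ and long enough horizons. The upper bound holds for every $\tau$ and needs no knowledge of $K$. For i.i.d. demand with an arbitrary law we obtain regret $6U\sqrt{hpT}+2pU$, in which neither $L$ nor $\tau$ appears. The analysis converts memory into delay. Here the delay is unbounded, and we replace the missing gradients by the costs of one imaginary unit of stock.

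## 1 Introduction

Inventory control is a standard application of online convex optimization (OCO). In each period a learner chooses a stock level and a demand arrives. The learner pays $h$ for each unit left over and $p$ for each unit of demand it cannot serve. It sees its sales, but not the demand it missed. If deliveries are instantaneous and leftovers perish, the sales reveal a subgradient of the cost, and gradient descent has regret $\mathcal O(\sqrt T)$ on every demand sequence (Zinkevich 2003; Huh and Rusmevichientong 2009).

In practice, stock carries over and deliveries take $L$ periods. Together with lost sales, this gives the system memory. A stockout reduces today's sales, hence tomorrow's order, hence the stock $L$ periods after that, which may cause another stockout. The effect need never fade. The usual benchmark is the best *base-stock policy*, which keeps the stock on hand plus the stock on order at a fixed level.

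For i.i.d. demand, a sequence of works has reduced the regret against this benchmark to $\tilde{\mathcal O}(L\max\{h,p\}U\sqrt T)$. Their algorithms hold a level fixed for many periods in order to estimate its steady-state behavior. This does not work when demand has no steady state. To our knowledge, three questions have remained open for $L>0$:

1. Is $\sqrt T$ regret possible for adversarial demand?
2. Can $K$ demand regimes be tracked at the rate $\sqrt{KT}$, as they can for $L=0$?
3. Is the factor $L$ necessary?

**Contributions.** We answer all three.

- For adversarial demand, a deterministic algorithm with constant work per period has regret $\mathcal O(U\sqrt{\gamma hpT}+pU)$ (Theorem 1).
- For i.i.d. demand with any law, the same algorithm has regret at most $6U\sqrt{hpT}+2pU$ (Theorem 2). This removes the factor $L$ and all logarithms, and replaces $\max\{h,p\}$ by $\sqrt{hp}$.
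- A second algorithm has regret $\mathcal O(U\sqrt{K\gamma hpT})$ against benchmarks that change level $K-1$ times, without knowing $K$ (Theorem 3).
- A lower bound matches Theorems 1 and 3, even for learners that see the full demand (Theorem 4).

Our starting point is the *forward function* used by Abdullah et al. (2026a) for OCO with memory. It collects the future costs caused by one decision, so that memory becomes delayed feedback, and the gradients that have not yet arrived are replaced by hints. In their setting the delay is the memory length and the hints come from a predictor. Here the delay can be as long as the horizon, and no predictor is given. We construct hints from the sales. They can be wrong in a constant fraction of the periods, but their accumulated error never exceeds $p+h(L+1)$.

The proofs and a table of comparisons are in the Appendix.

## 2 Related work

**Lost Sales with I.I.D. Demand.** Base-stock policies are asymptotically optimal as $p/h$ grows (Huh et al. 2009a), and their cost is convex in the level (Janakiraman and Roundy 2004). Huh et al. (2009b) used sample-path derivatives to learn the level with regret of order $T^{2/3}$. Zhang, Chao, and Shi (2020) reached $\sqrt T$ with a constant exponential in $L$. Agrawal and Jia (2022) made the dependence on $L$ linear, and Zhang et al. (2025) obtain $\tilde{\mathcal O}(L\max\{h,p\}U\sqrt T)$ by another method. Chen et al. (2022) study a different benchmark, the constant-order policies.

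**Changing Demand.** Hihat et al. (2023) allow non-i.i.d. demand with instantaneous delivery, and show that demand must be kept from vanishing. Ichikawa, Takemura, and Matsuoka (2026) express such a condition through a sell-out period, again without lead times. The closest work is Amiri, Sinclair, and Udenio (2026), on demand laws that change over time. They obtain $\sqrt{KT}$-type rates under backlogging and under lost sales with $L=0$, but a weaker guarantee under lost sales with $L>0$.

**Memory and Delay.** Anava, Hazan, and Mannor (2015) handle bounded memory by moving slowly. Mhaisen and Iosifidis (2024) and Abdullah et al. (2026a) regroup separable losses by decision and apply learning with delays. Abdullah et al. (2026b) extend this to jointly convex losses by linearization. These reductions need a finite memory window, which our system does not have.

**Summary.** Several of our ingredients are known. Our hint is the sample-path derivative of Huh et al. (2009b), followed along a trajectory whose level keeps changing. Keeping a target separate from the actual stock is due to Huh and Rusmevichientong (2009). The main new steps are the deterministic comparison between the hint and the forward gradient (Lemma 2), and the distribution-free bound on excess stock behind Theorem 2.

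## 3 Preliminaries

**Notation.** Fix $h,p,U>0$ and integers $L\ge0$ and $T>L$. Let

$$m=L+1,\qquad \kappa=p+hm .$$

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, and $\mathcal P$ for the projection on $[0,U]$. For a sequence $w_1,\dots,w_{T+1}$, let $V^\pm(w)=\sum_{t=1}^T(w_{t+1}-w_t)^\pm$ and $V(w)=V^+(w)+V^-(w)$.

**Background.** The system starts empty. In period $t$ the learner orders $o_t\ge0$. Then the order $o_{t-L}$ arrives, and the stock on hand becomes $I_t$. A demand $d_t\ge0$ occurs, and the learner observes the sales $y_t=\min\{I_t,d_t\}$. The leftover is $\ell_t=I_t-y_t$, and the total cost is

$$C_T=\sum_{t=1}^T\big[h\ell_t+p(d_t-y_t)\big].$$

Period $t$ is a *stockout* if $\ell_t=0$. The learner can observe this event.

Let $O_t$ and $Y_t$ be the cumulative orders and sales, both zero for $t\le0$. The *position* $x_t=O_t-Y_{t-1}$ is the stock on hand or on order after the order of period $t$. Since $I_t=O_{t-L}-Y_{t-1}$, we have

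$$Y_t=\min\{Y_{t-1}+d_t,\ Y_{t-m}+x_{t-L}\},\qquad \ell_t=O_{t-L}-Y_t=x_{t-L}-(Y_t-Y_{t-m}).\tag{1}$$

*Ordering up to* a target $z_t$ means choosing $o_t$ so that $x_t=\max\{z_t,\,x_{t-1}-y_{t-1}\}$. Stock cannot be returned, so the *excess* $e_t=x_t-z_t\ge0$ may be positive. A base-stock policy has a constant target $S$, and its position is always $S$.

A benchmark is another sequence of nonnegative orders, run from the empty state on the same demands. We denote its positions by $u_t$, with $u_{T+1}=u_T$, and its cost by $C_T(u)$. For an integer $K\ge1$, let $\Pi_K$ contain the benchmarks with $u_t\in[0,U]$ and $V(u)\le(K-1)U$. The regret is

$$\mathcal R_T^K=C_T-\min_{u\in\Pi_K}C_T(u).$$

The class $\Pi_1$ consists of the base-stock policies. The class $\Pi_K$ contains every policy whose target in $[0,U]$ changes at most $K-1$ times (Lemma 6). The minimum is taken after the demands are realized.

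**Learning Model & Assumptions.** The demands may be deterministic or random, with arbitrary dependence. We continue them past $T$ in any convenient way, which affects no cost. Let $\mathcal F_s$ be the $\sigma$-field generated by $d_1,\dots,d_s$, and let

$$\sigma_s(v)=\min\{n\ge1:\ d_{s+1}+\dots+d_{s+n}\ge v\},$$

with $\min\emptyset=\infty$. Each theorem uses only one of the following two assumptions.

**Assumption 1 (Sell-out time).** For all $s\ge0$, $\mathbb E[\sigma_s(U)\mid\mathcal F_s]\le\tau$. We write $\gamma=1+h\tau/\kappa$.

**Assumption 2 (I.i.d. demand).** The demands are i.i.d., with an arbitrary law on $[0,\infty)$.

**Remark 1.** Assumption 1 holds for every individual sequence in which any $\tau$ consecutive periods have total demand at least $U$. By optional stopping, it also holds with $\tau=2U/\mu$ whenever $\mathbb E[\min\{d_t,U\}\mid\mathcal F_{t-1}]\ge\mu>0$. Our algorithms are deterministic, so the demands may also be chosen in response to the orders. Theorem 4 shows that the dependence on $\tau$ cannot be avoided.

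## 4 Algorithm Design & Analysis

We first charge each decision with its future effects. By (1), the cumulative sales at a stockout $t$ are determined by $x_{t-L}$ and the cumulative sales at $t-m$. Tracing this dependence backwards gives a set of stockouts $\mathcal B(t)$. It is empty for $t<m$, and for $t\ge m$,

$$\mathcal B(t)=\begin{cases}\mathcal B(t-m)\cup\{t\}&\text{if $t$ is a stockout,}\\ \mathcal B(t-1)&\text{otherwise.}\end{cases}$$

All stockouts here are those of the learner. For $m\le t\le T$, the *forward function* of the decision $x_{t-L}$ is the linear map $x\mapsto G_tx$, where

$$G_t=h-p\,\mathbf 1\{t\in\mathcal B(T)\}-h\sum_{n=T-L}^{T}\mathbf 1\{t\in\mathcal B(n)\}.$$

**Lemma 1 (Forward function).** For every demand sequence, learner and benchmark,

$$C_T-C_T(u)\le\sum_{t=m}^TG_t\,(x_{t-L}-u_{t-L}).$$

The right side is the regret of a linear problem without memory, but its gradients can arrive too late to be used. Suppose that $L\ge1$ and that every period before $T$ is a stockout. Then for all $t\equiv T\pmod m$, the gradient $G_t$ equals $-p$ if $T$ is a stockout and $h$ otherwise. None of these gradients is known before the last period.

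To obtain a hint, we imagine one extra infinitesimal unit of stock, the *probe*. It is ordered in period 1, is sold at the first stockout once it has arrived, and is reordered in the next period. Formally, let $t_0=0$ and let $t_{j+1}$ be the first stockout at or after $t_j+m$. Let $t_1<\dots<t_N$ be the sale times up to $T$. The hint is the cost of the probe:

$$g_t=\begin{cases}0&\text{if }t_j<t<t_j+m\text{ for some }j\ge0\quad\text{(in transit)},\\ -p&\text{if }t=t_j\text{ for some }j\ge1\quad\text{(sold)},\\ h&\text{otherwise}\quad\text{(on the shelf)}.\end{cases}$$

It is known at the end of period $t$.

The set $\mathcal B(T)$ selects stockouts at least $m$ periods apart, scanning from the end. The probe does the same, scanning from the beginning. The two selections interlace, which gives the following bound.

**Lemma 2 (Accuracy of the hints).** For every real sequence $w$,

$$\Big|\sum_{t=m}^T(G_t-g_t)\,w_{t-L}\Big|\le\kappa V(w).$$

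**Lemma 3 (Regret decomposition).** If the learner orders up to targets $z_t$, then for every benchmark,

$$C_T-C_T(u)\le\sum_{t=1}^Tg_t(z_{t+1}-u_{t+1})+2\kappa\big(V(z)+V(u)\big)+h\sum_{t=1}^Te_t .$$

Algorithm 1 runs gradient descent on the hints.

> **Algorithm 1: Learning with a probe**
>
> **Require:** step $\eta$. Set $z_1\gets0$ and $\mathit{due}\gets m$.
>
> For $t=1,\dots,T$:
> 1. Order up to $z_t$ and observe the sales.
> 2. If $t<\mathit{due}$, set $g_t\gets0$.
> 3. Otherwise, if $t$ is a stockout, set $g_t\gets-p$ and $\mathit{due}\gets t+m$.
> 4. Otherwise, set $g_t\gets h$.
> 5. Set $z_{t+1}\gets\mathcal P(z_t-\eta g_t)$.

### 4.1 Adversarial Demand

**Theorem 1 (Regret for adversarial demand).** Under Assumption 1, Algorithm 1 satisfies

$$\mathbb E\,\mathcal R_T^1\le\frac{U^2}{2\eta}+5\eta\gamma hpT+2pU .$$

For $\eta=U/\sqrt{10\gamma hpT}$, this is $U\sqrt{10\gamma hpT}+2pU$.

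**Discussion.** Lemma 3 charges order $\kappa$ for each unit of movement, and $\kappa$ grows with $L$. However, the target does not move while the probe is in transit. Apart from an initial climb, its total movement is of order $\eta hpT/\kappa$, so the two effects cancel. If $\tau=\mathcal O(m+p/h)$, then $\gamma=\mathcal O(1)$ and the regret is $\mathcal O(U\sqrt{hpT}+pU)$. A step chosen without knowing $\tau$ still gives $\sqrt T$ regret.

### 4.2 I.I.D. Demand

**Theorem 2 (Distribution-free regret).** Under Assumption 2, Algorithm 1 with $\eta=U/\sqrt{28hpT}$ satisfies

$$\mathbb E\,\mathcal R_T^1\le6U\sqrt{hpT}+2pU .$$

**Discussion.** No density, moment or positivity condition is imposed on the demand. Slow demand makes excess stock slow to clear. But the target rises only when the shelf empties, so slow demand makes the stock equally slow to build up. The proof balances these two times at each stock level. In applications $U$ usually grows with $L$; the earlier bounds have this same factor $U$ in addition to their factor $L$.

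## 5 Tracking Changing Demand

We now let the benchmark move. We run several step sizes in parallel and average their targets, as in Zhang, Lu, and Zhou (2018). Each copy is charged for its own movement, as in Zhao, Wang, and Zhou (2022). The movement of the weights is bounded by their loss, following Blum and Burch (2000). All copies share the probe of the actual system, so censoring causes no further difficulty. Define

$$\Lambda=\gamma\kappa=\kappa+h\tau,\qquad H=\gamma hpT,\qquad \phi_t(z)=g_t^+z+g_t^-(U-z).$$

The function $\phi_t$ has slope $g_t$ and is nonnegative on $[0,U]$.

> **Algorithm 2: Tracking with a probe**
>
> **Require:** $\varepsilon=1/(U\sqrt H)$. For $i=1,\dots,\lceil\log_2(2T)\rceil$, set $\eta_i=2^{i-2}U/\sqrt H$, $z_1^i=0$, and probability weights $q_1^i\propto2^{-i}$.
>
> For $t=1,\dots,T$:
> 1. Order up to $z_t=\sum_iq_t^iz_t^i$, and compute $g_t$ as in Algorithm 1.
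> 2. Set $z_{t+1}^i\gets\mathcal P(z_t^i-\eta_ig_t)$.
> 3. Set $c_t^i\gets\phi_t(z_{t+1}^i)+3\Lambda|z_{t+1}^i-z_t^i|$.
> 4. Set $q_{t+1}^i\propto q_t^i\exp(-\varepsilon c_t^i)$.

**Theorem 3 (Tracking regret).** Under Assumption 1, for every $K$ with $T\ge K\gamma\kappa^2/(hp)$, Algorithm 2 satisfies

$$\mathbb E\,\mathcal R_T^K\le50\,U\sqrt{K\gamma hpT}.$$

The stochastic literature compares with steady-state costs, and our bounds transfer to that benchmark. For a demand law with finite mean, let $\lambda(S)=\limsup_n\mathbb E\,C_n(S)/n$ be the long-run average cost of base-stock level $S$. Let $\lambda^\star=\inf_{S\in[0,U]}\lambda(S)$.

**Corollary 1 (Steady-state benchmarks).**

(i) In Theorem 2, if the demand has finite mean, then $\mathbb E\,C_T-T\lambda^\star\le6U\sqrt{hpT}+5\kappa U$.

(ii) In Theorem 3, suppose the demands are independent and the horizon consists of $K$ fixed, unknown intervals. Interval $k$ has length $n_k$ and a single demand law, with finite mean and optimal cost $\lambda_k^\star$. Then

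$$\mathbb E\,C_T-\sum_{k=1}^Kn_k\lambda_k^\star\le54\,U\sqrt{K\gamma hpT}.$$

**Theorem 4 (Lower bound).** There are universal constants $c_0,C_0>0$ with the following property. Let $\tau\ge4m$ and $T\ge C_0K\gamma\kappa^2/(hp)$. Then some demand process satisfying Assumption 1 forces

$$\mathbb E\,\mathcal R_T^K\ge c_0\,U\sqrt{K\gamma hpT}$$

for every learner, including randomized learners that observe the full demand.

**Discussion.** Under the conditions of Theorem 4, the upper and lower bounds match in all of $T,K,L,U,h,p$ and $\tau$. In particular, censoring costs only a constant factor. Corollary 1(ii) shows that, under Assumption 1, the rate $\sqrt{KT}$ holds with lost sales and positive lead times.

The condition on $T$ in Theorem 3 excludes only a range in which no learning is needed. Never ordering has regret at most $pUT/m$ by (1). Base-stock level $U$ has regret at most $hUT$ by Lemma 1. The smaller of these is at most $2UhpT/\kappa$, which is below $2U\sqrt{K\gamma hpT}$ when the condition fails. Finally, taking $\tau$ to be a small multiple of $T$ in Theorem 4 gives linear regret, so Assumption 1 cannot be dropped for adversarial demand.

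## 6 Conclusions

A lost-sales system has unbounded memory, and its forward gradients may remain unknown until the horizon ends. Their running sums can nevertheless be tracked to within a constant, from sales alone. This gives the minimax regret for adversarial demand against fixed and changing base-stock levels, and removes the factor $L$ from the i.i.d. bound. Our lower bound uses demand that is not i.i.d., so a still smaller i.i.d. rate for $L\gg p/h$ is not excluded. Time-varying prices, and benchmarks whose position changes quickly, also remain to be studied.

---

# Appendix

Appendix A proves the results of Section 4, and Appendix B those of Section 5. Table 1 compares leading terms.

| Reference | Demand | Benchmark level | Regret |
|---|---|---|---|
| Huh et al. (2009b) | i.i.d. | fixed | order $T^{2/3}$ |
| Zhang, Chao, and Shi (2020) | i.i.d. | fixed | order $\sqrt T$, exponential in $L$ |
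| Agrawal and Jia (2022); Zhang et al. (2025) | i.i.d. | fixed | $\tilde{\mathcal O}(L\max\{h,p\}U\sqrt T)$ |
| Amiri, Sinclair, and Udenio (2026) | changing laws | changing | weaker than $\sqrt{KT}$ |
| **Theorem 2** | i.i.d., any law | fixed | $\mathcal O(U\sqrt{hpT})$ |
| **Theorems 1 and 4** | adversarial, Assumption 1 | fixed | $\Theta(U\sqrt{\gamma hpT})$ |
| **Theorems 3 and 4** | adversarial, Assumption 1 | changing | $\Theta(U\sqrt{K\gamma hpT})$ |

*Table 1: Regret against base-stock policies with lost sales, censored demand and $L>0$.*

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 1

Primes denote quantities of the benchmark. Let $A_t=Y_t'-Y_t$. Nothing arrives before period $m$, so $A_t=0$ for $t<m$.

Let $t\ge m$. If $t$ is not a stockout, then $Y_t=Y_{t-1}+d_t$. If it is, then $Y_t=Y_{t-m}+x_{t-L}$. For the benchmark, both terms of the minimum in (1) are upper bounds on $Y'_t$. Hence

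$$A_t\le\begin{cases}A_{t-m}+u_{t-L}-x_{t-L}&\text{if $t$ is a stockout,}\\ A_{t-1}&\text{otherwise.}\end{cases}\tag{2}$$

By induction, $A_n\le\sum_{t\in\mathcal B(n)}(u_{t-L}-x_{t-L})$ for every $n$.

Also by (1),

$$\ell_t-\ell_t'=x_{t-L}-u_{t-L}+A_t-A_{t-m}.\tag{3}$$

Summing (3) over $m\le t\le T$ and adding the difference in lost sales gives

$$C_T-C_T(u)=h\sum_{t=m}^T(x_{t-L}-u_{t-L})+h\sum_{n=T-L}^TA_n+pA_T .$$

Substituting the bound on each $A_n$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $N_t$ be the number of probe sales up to period $t$. For $0\le j\le N$, define the *cycle* $J_j=\{t\in[m,T]:N_t=j\}$. The cycles are disjoint intervals, and $J_j$ starts at $t_j$ for $j\ge1$.

*Step 1: if $t\ge m$ is a stockout, then $N_{t-m}=N_t-1$.* Let $j=N_{t-m}$. Then $t\ge t_j+m$, so $t_{j+1}\le t$ by the definition of the probe. Thus $(t-m,t]$ contains a probe sale. It contains only one, because probe sales are at least $m$ periods apart.

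*Step 2: $\mathcal B(t)$ consists of exactly one element from each of $J_1,\dots,J_{N_t}$.* We use induction on $t$, the case $t<m$ being trivial. If $t$ is not a stockout, then $N_t=N_{t-1}$ and $\mathcal B(t)=\mathcal B(t-1)$. If $t$ is a stockout, then by Step 1 the set $\mathcal B(t-m)$ has one element from each of $J_1,\dots,J_{N_t-1}$. The added element $t$ lies in $J_{N_t}$.

*Step 3: comparison on each cycle.* The sequences $h-G_t$ and $h-g_t$ are nonnegative, and both vanish on $J_0$. Fix $j\ge1$ and let $m_j=\min\{m,\,T-t_j+1\}$. By Step 2,

$$\sum_{t\in J_j}(h-G_t)=p+h\,\big|\{n\in[T-L,T]:n\ge t_j\}\big|=p+hm_j .$$

On $J_j$, the sequence $h-g_t$ equals $p+h$ at $t_j$, equals $h$ in the next $m_j-1$ periods, and then vanishes. Its sum is also $p+hm_j$.

So the two sequences have the same mass on $J_j$, and this mass is at most $\kappa$. Therefore

$$\Big|\sum_{t\in J_j}(G_t-g_t)w_{t-L}\Big|\le\kappa\Big(\max_{t\in J_j}w_{t-L}-\min_{t\in J_j}w_{t-L}\Big).$$

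The oscillations of $w$ over disjoint intervals sum to at most $V(w)$. ∎

### A.3 Proof of Lemma 3

Let $w=z-u$. Since $x=z+e$, $e\ge0$ and $G_t\le h$, Lemmas 1 and 2 give

$$C_T-C_T(u)\le\sum_{t=m}^Tg_tw_{t-L}+\kappa V(w)+h\sum_{t=1}^Te_t .$$

Any $m$ consecutive periods contain at most one probe sale, so $|g_t|$ sums to at most $\kappa$ over them. Hence

$$\sum_{t=m}^Tg_t(w_{t-L}-w_{t+1})\le\sum_{s=1}^T|w_{s+1}-w_s|\sum_{t=s}^{\min\{s+L,T\}}|g_t|\le\kappa V(w).$$

Finally, $g_t=0$ for $t<m$, and $V(w)\le V(z)+V(u)$. ∎

### A.4 Two Auxiliary Lemmas

Let $W$ be the number of periods $t\le T$ with $g_t=h$. Each probe sale takes one period and follows $L$ periods in transit, so $mN+W\le T$. Multiplying by $hp$ gives

$$hm\cdot pN+p\cdot hW\le hpT .\tag{4}$$

**Lemma 4 (Gradient descent on the hints).** Let $g$ be the hints of any learner. Let $z_1=0$ and $z_{t+1}=\mathcal P(z_t-\eta g_t)$. Then

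$$\kappa V^-(z)\le\eta hpT,\qquad \kappa V(z)\le2\eta hpT+pU .$$

Moreover, for every sequence $u$ in $[0,U]$,

$$\sum_{t=1}^Tg_t(z_{t+1}-u_{t+1})\le\frac{U^2+2UV(u)}{2\eta}.$$

*Proof.* We have $V^+(z)\le\eta pN$ and $V^-(z)\le\eta hW$. Since $z_1=0$, we also have $V^-(z)\le V^+(z)\le V^-(z)+U$. By (4),

$$\kappa V^-(z)\le hm\cdot\eta pN+p\cdot\eta hW\le\eta hpT,$$

$$\kappa V^+(z)\le hm\cdot\eta pN+p(\eta hW+U)\le\eta hpT+pU .$$

For the last claim, the optimality condition of the projection gives

$$2\eta g_t(z_{t+1}-u_{t+1})\le(z_t-u_{t+1})^2-(z_{t+1}-u_{t+1})^2 .$$

Sum over $t$, using $(z_t-u_{t+1})^2\le(z_t-u_t)^2+2U|u_{t+1}-u_t|$. ∎

**Lemma 5 (Clearing stock).** Suppose a policy places no order in periods $r+1,\dots,t$ and has $x_t>0$. Then

$$t-s\le L+\sigma_{s+L}(x_r)\qquad\text{for all }r\le s<t .$$

*Proof.* For $r+L\le j<t$, we have $\ell_j=O_r-Y_j\ge O_t-Y_{t-1}=x_t>0$, so $y_j=d_j$. Therefore

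$$\sum_{j=s+L+1}^{t-1}d_j\le Y_{t-1}-Y_{r-1}=x_r-x_t<x_r .$$

This gives $\sigma_{s+L}(x_r)\ge t-s-L$. If the sum is empty, the same inequality follows from $\sigma_{s+L}\ge1$. ∎

We apply Lemma 5 as follows. Suppose $e_t>0$, and let $r<t$ be the last period with $e_r=0$. It exists because $e_1=0$. No order is placed in a period with positive excess, so $x_t\le x_r=z_r$. Thus

$$e_t\le z_r-z_t,\qquad\text{and}\qquad t-s\le L+\sigma_{s+L}(z_r)\ \text{ for all } r\le s<t .\tag{5}$$

### A.5 Proof of Theorem 1

Lemmas 3 and 4 give, for every demand sequence,

$$\mathcal R_T^1\le\frac{U^2}{2\eta}+4\eta hpT+2pU+h\sum_{t=1}^Te_t .\tag{6}$$

By (5), a positive $e_t$ is at most $\sum_{s=r}^{t-1}(z_s-z_{s+1})^+$. A given $s$ occurs in this sum for at most $L+\sigma_{s+L}(U)$ values of $t$. Hence

$$\sum_{t=1}^Te_t\le\sum_{s=1}^T(z_s-z_{s+1})^+\big(L+\sigma_{s+L}(U)\big).$$

Both $z_s$ and $z_{s+1}$ are $\mathcal F_s$-measurable, so Assumption 1 yields

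$$h\,\mathbb E\sum_{t=1}^Te_t\le h(L+\tau)\,\mathbb E\,V^-(z)\le\gamma\kappa\,\mathbb E\,V^-(z).\tag{7}$$

This holds for any targets in $[0,U]$ that are determined by the past demands. For Algorithm 1, Lemma 4 bounds the right side by $\eta\gamma hpT$. Substituting in (6) and using $\gamma\ge1$ completes the proof. ∎

### A.6 Proof of Theorem 2

We bound the excess in (6) without Assumption 1. Define

$$\bar\sigma_s(v)=\min\{\sigma_s(v),T\},\qquad\theta(v)=\mathbb E\,\bar\sigma_0(v).$$

The variable $\bar\sigma_s(v)$ is independent of $\mathcal F_s$ and has mean $\theta(v)$. The function $\theta$ is nondecreasing. For the bounded stopping time $\rho=\bar\sigma_0(v)$, we have $\bar\sigma_0(2v)\le\rho+\bar\sigma_\rho(v)$. Hence $\theta(2v)\le2\theta(v)$.

*Step 1: charging the excess to downcrossings.* Call $s\le T$ a *downcrossing* of $v$ if $z_s>v\ge z_{s+1}$, and an *upcrossing* if $z_s\le v<z_{s+1}$. Let $n^-(v)$ and $n^+(v)$ count them.

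Suppose $e_t>0$, and take $r$ as in (5). The interval $(\max\{z_t,z_r/2\},\,z_r)$ has length at least $(z_r-z_t)/2\ge e_t/2$. Each $v$ in this interval has a downcrossing $s\in[r,t-1]$. Since $z_r<2v$ and $t-s\le T$, (5) gives $t-s\le L+\bar\sigma_{s+L}(2v)$. Summing over $t$,

$$\sum_{t=1}^Te_t\le2\int_0^U\sum_{s=1}^T\mathbf 1\{z_s>v\ge z_{s+1}\}\big(L+\bar\sigma_{s+L}(2v)\big)\,dv .$$

The indicator is $\mathcal F_s$-measurable, and $\int_0^U n^-(v)\,dv=V^-(z)$. Therefore

$$\mathbb E\sum_{t=1}^Te_t\le2L\,\mathbb E\,V^-(z)+4\,\mathbb E\int_0^Un^-(v)\theta(v)\,dv .\tag{8}$$

*Step 2: passing to upcrossings.* Since $z_1=0$, we have $n^-(v)\le n^+(v)$. The target rises only at probe sales, and by at most $\eta p$ each time. So

$$\int_0^Un^-(v)\theta(v)\,dv\le\eta p\sum_{j=1}^N\theta(z_{t_j+1}).$$

*Step 3: upcrossings take time.* Let $1\le j<N$. Period $t_{j+1}$ is a stockout and $t_{j+1}-L\ge t_j+1$. Thus

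$$Y_{t_{j+1}}=O_{t_{j+1}-L}\ge O_{t_j+1}=Y_{t_j}+x_{t_j+1}\ge Y_{t_j}+z_{t_j+1}.$$

Demand is at least sales, so $\bar\sigma_{t_j}(z_{t_j+1})\le t_{j+1}-t_j$. For $j=N$ this quantity is at most $T$, so its sum over all $j$ is at most $2T$. Since $g_t$ and $z_{t+1}$ are $\mathcal F_t$-measurable,

$$\mathbb E\sum_{j=1}^N\theta(z_{t_j+1})=\mathbb E\sum_{t=1}^T\mathbf 1\{g_t=-p\}\,\bar\sigma_t(z_{t+1})\le2T .$$

Now combine (8) with Steps 2 and 3, the inequality $hL\le\kappa$, and Lemma 4. This gives

$$h\,\mathbb E\sum_{t=1}^Te_t\le2\eta hpT+8\eta hpT .$$

By (6), $\mathbb E\,\mathcal R_T^1\le U^2/(2\eta)+14\eta hpT+2pU$. For the stated $\eta$, this equals $U\sqrt{28hpT}+2pU$. ∎

## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 3

The condition on $T$ says that $K\Lambda^2\le H$. Define

$$\Phi=\sum_{t=1}^T\phi_t(z_{t+1})+3\Lambda V(z),\qquad \Phi^i=\sum_{t=1}^Tc_t^i,\qquad M_t=-\frac1\varepsilon\log\sum_iq_t^ie^{-\varepsilon c_t^i}.$$

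*The weights.* We have $\log(q_{t+1}^i/q_t^i)=\varepsilon(M_t-c_t^i)$. Relative entropy is nonnegative, so $\sum_iq_{t+1}^ic_t^i\le M_t$. Since $c_t^i\ge0$, we also have $q_t^i\ge e^{-\varepsilon M_t}q_{t+1}^i$. Hence $\sum_i(q_{t+1}^i-q_t^i)^+\le\varepsilon M_t$, and

$$|z_{t+1}-z_t|\le\sum_iq_{t+1}^i|z_{t+1}^i-z_t^i|+U\varepsilon M_t .$$

As $\phi_t$ is affine, these inequalities give $\Phi\le(1+3\Lambda U\varepsilon)\sum_tM_t$.

The sum of the $M_t$ telescopes to $-\varepsilon^{-1}\log\sum_iq_1^ie^{-\varepsilon\Phi^i}$. Since $q_1^i\ge2^{-i}$, it is at most $\Phi^i+i/\varepsilon$ for every $i$. Therefore

$$\Phi\le\Phi^i+\frac i\varepsilon+3\Lambda U\varepsilon\Big(\Phi^1+\frac1\varepsilon\Big).\tag{9}$$

*The copies.* Choose $i$ with $2^{i-1}\le\sqrt K<2^i$. This copy exists because $K\le hpT/\kappa^2\le T$, and we have $i\le\sqrt K$. Let $u$ be any sequence in $[0,U]$ with $V(u)\le(K-1)U$. Lemma 4 and $\gamma p\le\Lambda\le\sqrt H$ give

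$$\Phi^i-\sum_t\phi_t(u_{t+1})\le\frac{KU^2}{\eta_i}+6\eta_iH+3\gamma pU\le(4+3+3)\,U\sqrt{KH}.\tag{10}$$

Apply the same calculation with $K=1$ and $i=1$ to the constant sequences $0$ and $U$. Their total losses are $UpN$ and $UhW$. By (4), the smaller is at most $UhpT/\kappa=UH/\Lambda$. Thus

$$\Phi^1+\frac1\varepsilon\le\frac{UH}\Lambda+11U\sqrt H\le\frac{12UH}\Lambda .$$

The last term of (9) is therefore at most $36U\sqrt H$. Together with (10) and $i/\varepsilon\le U\sqrt{KH}$, this gives

$$\sum_tg_t(z_{t+1}-u_{t+1})+3\Lambda V(z)\le47\,U\sqrt{KH}.$$

*The inventory cost.* We have $2\kappa V(u)\le2\Lambda KU\le2U\sqrt{KH}$ and $\kappa\le\Lambda$. Lemma 3 then gives, for every demand sequence,

$$\mathcal R_T^K\le49\,U\sqrt{KH}+h\sum_te_t-\Lambda V(z).$$

By (7), the last two terms together have nonpositive expectation. ∎

### B.2 Proof of Corollary 1

**Lemma 6 (Changing the level).** Split $[1,T]$ into $K$ intervals, and let a benchmark order up to $S_k\in[0,U]$ during interval $k$. This benchmark belongs to $\Pi_K$.

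Let interval $k$ be $[a,b]$. Consider any base-stock system with level $S_k$, started at or before period $a$, that faces the same demands during $[a,b]$. The benchmark's cost during $[a,b]$ exceeds that system's cost during $[a,b]$ by at most

$$3\kappa U+\mathbf 1\{k>1\}\,hU\big(L+\sigma_{a-1+L}(U)\big).$$

Under Assumption 1, this quantity has expectation at most $4\Lambda U$.

*Proof.* The position is constant on the first interval. On a later interval, the sequence $u_{a-1},\dots,u_b$ either jumps up to $S_k$ and stays there, or is nonincreasing. Hence $V(u)\le(K-1)U$.

On $[a,b]$ we have $u_t\ge S_k$. If $u_t>S_k$, then $k>1$ and no order was placed in periods $a,\dots,t$. Lemma 5 with $r=s=a-1$ gives

$$\sum_{t=a}^b(u_t-S_k)\le\mathbf 1\{k>1\}\,U\big(L+\sigma_{a-1+L}(U)\big).$$

Let $A_t$ be the base-stock system's sales during $[a,t]$ minus the benchmark's. By (1), neither system sells more than $U$ in $m$ consecutive periods. So $|A_t|\le U$ for $a-1\le t<a+L$. For $t\ge a+L$, the argument for (2) and the inequality $u_{t-L}\ge S_k$ give $A_t\le\max\{A_{t-1},A_{t-m}\}$. Hence $A_t\le U$ throughout.

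The difference in lost-sales costs is $pA_b\le pU$. The difference in holding costs over the first $L$ periods is at most $hLU$. Over the remaining periods, summing (3) for these two systems bounds it by $h\sum_{t=a}^b(u_t-S_k)+2hmU$. Adding these terms proves the bound. Its expectation is at most $3\kappa U+h(L+\tau)U\le4\Lambda U$. ∎

*Proof of Corollary 1.* Fix levels $S_1,\dots,S_K$ and consider the benchmark of Lemma 6. Run base-stock level $S_k$ forever under the law of interval $k$, and cut this run into blocks of $n_k$ periods.

Any one block can be coupled to have the same demands as interval $k$. By Lemma 6, the benchmark's expected cost on the interval exceeds the expected cost of that block by at most $4\Lambda U$. When $K=1$, it does so by at most $3\kappa U$, without Assumption 1. Averaging over the blocks replaces the block cost by $n_k\lambda_k(S_k)$.

Now take the infimum over the levels. Part (i) follows from Theorem 2 and $p\le\kappa$. Part (ii) follows from Theorem 3 and $4K\Lambda U\le4U\sqrt{KH}$. ∎

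### B.3 Proof of Theorem 4

**The demand process.** Let $r_0=\lfloor\tau/(4m)\rfloor\ge1$, so that $\tau<8r_0m$. We distinguish two cases.

- *Case 1: $hr_0m\ge p$.* Set $r=r_0$, $\underline d=0$ and $\mu=\kappa/h$.
- *Case 2: $hr_0m<p$.* Set $r=1$, $\underline d=U/2$ and $\mu=m$.

Let $\beta=hrm$ and $\alpha=\beta/(p+\beta)$, so that $\alpha p=(1-\alpha)\beta$. The demand is built from independent *episodes* of two types:

- With probability $\alpha$, an episode is *high*. It lasts $m$ periods and has demand $U$ in its first period.
- Otherwise it is *low*. It lasts $rm$ periods and has demand $\underline d$ in its first period.

All other periods of an episode have zero demand. The mean length of an episode is at most $\mu$; in Case 1 this follows from $(1-\alpha)rm\le p/h$. In Case 1 we have $\Lambda\le10\beta$, and in Case 2 we have $\gamma\le9$. So in both cases

$$\frac{p\beta}\mu\ge\frac{\gamma hp}{10}.\tag{11}$$

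Split the horizon into $K$ intervals, each of length at least $T/(2K)$. Number the periods of one interval $1,\dots,T'$. Episodes run consecutively from period $m$, and a new one starts at period $t$ only if $t+rm\le T'$. Period $T'$ has demand $U$, and the other periods outside episodes have zero demand. At most $rm$ periods of the interval follow its last episode. After the horizon, the demand is always $U$.

The hypothesis on $T$ implies

$$\gamma hpT'\ge\tfrac12C_0\Lambda^2,\qquad T'\ge\tfrac12C_0\,(m+\tau+p/h).\tag{12}$$

**Assumption 1 holds.** Mark the first period of each episode, the last period of each interval, and all periods after $T$. From any time, the next mark is at most $2rm$ periods away. In Case 1, each mark has demand $U$ with conditional probability at least $1/2$. In Case 2, each mark has demand at least $U/2$. In both cases $\mathbb E[\sigma_s(U)\mid\mathcal F_s]\le4rm\le\tau$.

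**The learner's cost.** Fix an interval and let $\nu$ be its number of episodes. The event $\{\nu\ge j\}$ depends only on the first $j-1$ episodes, so $\nu$ is a bounded stopping time.

The stock $I$ on hand at the start of an episode is independent of the episode's type. The conditional expected cost of the episode is therefore at least

$$\alpha p\,(U-I)^++(1-\alpha)\beta\,(I-\underline d)^+\ge\alpha p\,(U-\underline d).$$

So the learner's expected cost on the interval is at least $\bar C:=\alpha p(U-\underline d)\,\mathbb E\nu$.

**The benchmark's cost.** Start a base-stock system with level $S\in\{\underline d,U\}$ from the empty state at the beginning of the interval. A unit sold in period $t$ is back on the shelf in period $t+m$, so this system has $S$ units on hand at the start of every episode. It pays $p(U-S)$ in a high episode and $\beta(S-\underline d)$ in a low one. For both levels, the expected total cost over the episodes is exactly $\bar C$. Outside the episodes the system pays at most $(\beta+p)U\le\Lambda U$.

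Let $\xi_j=p$ if episode $j$ is high and $\xi_j=-\beta$ otherwise. Extend this to an infinite i.i.d. sequence, and put $X_n=\sum_{j\le n}\xi_j$. The episode costs of the two levels differ by $(U-\underline d)X_\nu$. The better level in hindsight therefore has expected episode cost at most $\bar C-\frac U4\mathbb E|X_\nu|$.

Let the benchmark order up to the better level on each interval. By Lemma 6, which holds for every demand sequence, this benchmark lies in $\Pi_K$ and pays at most $4\Lambda U$ more per interval in expectation. So each interval contributes at least

$$\frac U4\,\mathbb E|X_\nu|-5\Lambda U\tag{13}$$

to the expected regret.

**The fluctuation.** The $\xi_j$ have mean zero and variance $p\beta$, and $|\xi_j|\le\Lambda$. Let $n=\lfloor T'/(4\mu)\rfloor$ and $v=np\beta$. For $C_0$ large, (11) and (12) give

$$n\ge1,\qquad m+rm\le T'/2,\qquad v\ge\gamma hpT'/80\ge\Lambda^2 .$$

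By Markov's inequality, the first $n$ episodes have total length at most $T'/2$ with probability at least $1/2$. On that event $\nu\ge n$.

Put $X=X_{\min\{\nu,n\}}$. Optional stopping gives

$$\mathbb EX^2=p\beta\,\mathbb E\min\{\nu,n\}\ge\frac v2,\qquad\mathbb EX^4\le\mathbb EX_n^4\le3v^2+\Lambda^2v\le4v^2,$$

and also $\mathbb E|X_\nu|\ge\mathbb E|X|$. By Hölder's inequality,

$$\mathbb E|X_\nu|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt v}6 .$$

Thus (13) is at least $\frac U{24}\sqrt{\gamma hpT'/80}-5\Lambda U$. By (12), this is at least $\frac U{500}\sqrt{\gamma hpT'}$ when $C_0$ is a large enough universal constant. Summing over the $K$ intervals and using $T'\ge T/(2K)$ proves the theorem with $c_0=1/(500\sqrt2)$. ∎
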